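# Returning to the Curse of Dimensionality: Counterexamples and Corrected Rates for Multivariate Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Sangrey (2018) claim that a Dirichlet Gaussian mixture posterior contracts at rate $\sqrt{\log(T)/T}$ for marginal densities and $\log(T)/\sqrt T$ for transition densities, for every uniformly ergodic Gaussian mixture process with finite variance. No proof of this result at full strength exists, because both claims are false. For any estimator, randomized or not, we construct one fixed i.i.d. mixture with identity component covariances at which no power of $T$ faster than $T^{-1/(D+2)}$ is attained. We also construct a Gaussian moving average whose transition density is not even estimated consistently in their metric. We then give a short proof of corrected statements. The transition rate holds in time-averaged Hellinger distance for finite-regime processes and for almost every process drawn from the prior, provided the data do not explode. The marginal rate holds for i.i.d. finite mixtures when the Dirichlet concentration parameter is $1/T$.

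**Keywords:** Curse of Dimensionality, Posterior Contraction, Gaussian Mixtures, Transition Density, Lower Bounds

**JEL Codes:** C11, C14, C32

## 1 Introduction

How accurately a density on $\mathbb R^D$ can be learned from $T$ observations normally depends heavily on $D$. Chang and Sangrey (2018), henceforth CS, argue that randomly binning the data confines this dependence to a constant, at the price of a small probability $2\delta$ of an unlucky binning. Their main result has two parts: CS Theorem 7 for transition densities and CS Theorem 8 for marginal densities.

We do not give a simpler proof of that result. We show that **it is false as stated**, in every dimension, for every prior, and for every $\delta<1/2$. Theorem 1 refutes the marginal claim and Theorem 2 refutes the transition claim.

We then prove weaker statements that are true. Theorem 4 recovers the transition rate after two changes: we restrict the data generating process (DGP), and we average the loss along the observed path. The counterexamples show that neither change suffices alone. Theorem 5 treats marginal densities of i.i.d. data. Both theorems concern the ordinary posterior and follow from one argument. It uses no random projections, chaining, tests, or general contraction theorem. Beyond elementary probability, its only input is the Pólya urn description of the Dirichlet process.

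Section 2 explains the ideas and Section 3 credits earlier work. Section 4 states the claims under study. Section 5 gives the counterexamples and Section 6 the corrected rates. Section 7 concludes. The proofs are in the appendices.

## 2 Intuition

A countable mixture can spread a small amount of mass over so many components that most of them never appear in the sample. An estimator must guess where those components are. Randomness that is independent of the data cannot improve the guess.

Transition densities face a second obstacle. Any error in a regression slope, however small, produces an arbitrarily large error in the conditional mean at some history. Hence, doing well uniformly over histories requires finding a real parameter exactly.

One idea of CS does survive: a Dirichlet prior uses only about $\log T$ clusters. Each cluster costs about $\log T$ bits to describe, so data generated from the prior reveal about $\log^2T$ bits about the parameter. This amount bounds the cumulative squared Hellinger error. The bound transfers to a fixed DGP whenever the prior makes that DGP's samples at most polynomially less likely than the DGP does.

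## 3 Literature Review

Our results draw on three lines of work. The first concerns lower bounds. Devroye (1983) and Birgé (1986) show that density estimators can converge arbitrarily slowly at a fixed density. Theorem 1 adapts their device of hiding independent choices at infinitely many scales. The closest result is due to Kim and Guntuboyina (2022). For Gaussian location mixtures with bounded second moments, they show that the minimax squared Hellinger risk is $T^{-2/(D+2)}$ up to logarithms. This already rules out the CS rate as a uniform risk bound. We need a single countable mixture at which failure has probability tending to one, because the constant in CS may depend on the DGP.

The second concerns contraction for mixtures. Ghosal and van der Vaart (2001) obtain nearly parametric rates for normal mixtures under tail and scale restrictions. Gassiat and Rousseau (2014) treat hidden Markov models with an unknown finite number of states. We take the idea of a concentration parameter that shrinks with the sample size from Ohn and Lin (2023). For finite location mixtures, Ascolani (2026) combines a polynomial lower bound on the marginal likelihood with stick-breaking tail bounds to show that the posterior uses $O(\log T)$ components. Our finite-regime argument has the same two ingredients. The finite-mixture rates in Theorem 5 are of a familiar kind, and we claim no novelty for them.

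The third is information-theoretic. Our bound on posterior loss is a variant of the inequalities in Zhang (2006), and the square-root likelihood argument is standard (Walker 2004). Passing from the prior's law to a fixed DGP is what Kleijn (2021) calls remote contiguity. Statements for almost every parameter go back to Doob (1949), and cumulative risk bounds appear in Yang and Barron (1999). Lemma 1 uses the method of types (Csiszár 1998). Our contribution is to assemble these tools for the dynamic prior of CS, which is a version of the hierarchical Dirichlet process of Teh et al. (2006).

## 4 Data Generating Process

Let $X=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^D$, and let $\phi(\cdot\mid\mu,\Sigma)$ be the Gaussian density. The Hellinger distance is given by

$$h^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}.$$

**Definition 1** (The CS Class). A DGP is in the CS class if it is a uniformly ergodic hidden Markov process with finite mean and variance whose conditional densities are countable Gaussian mixtures.

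This is the class in CS Definition 1 and CS Theorems 7 and 8. CS call its members Gaussian processes, but they expressly allow multiple modes and fat tails (their Section 4) and i.i.d. data (their Section 6.2).

**Definition 2** (The CS Claims). For each DGP $p_0$ in the CS class, with probability $1-2\delta$ over the random binning, there is a constant $C$ such that the posterior probability of each of the following sets tends to zero:

$$\Big\{q:\ h\big(p_0(x_t),q(x_t)\big)\ge C\sqrt{\log(T)/T}\Big\},\tag{1}$$

$$\Big\{q:\ \sup_{\mathcal F^P_{t-1},\,\mathcal F^Q_{t-1}}h\big(p_0(\cdot\mid\mathcal F^P_{t-1}),\,q(\cdot\mid\mathcal F^Q_{t-1})\big)\ge C\log(T)/\sqrt T\Big\}.\tag{2}$$

CS describe the probability $1-2\delta$ as a prior probability. Their introduction identifies it with the randomness of the binning, which is independent of the data and is meant to place no restriction on the DGP. One could instead read it as saying that the DGP is drawn from the prior. Section 6 includes results for such DGPs.

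## 5 Counterexample Construction

### 5.1 Setting up the Problem

**Definition 3** (Randomized Estimator). A randomized estimator $\hat q_T$ is a density, or a family of conditional densities, that depends measurably on $X$ and on a random element $W$. The element $W$ is independent of the data, and its law does not depend on the DGP.

A draw from any posterior is a randomized estimator: let $W$ contain the binning operators for all $T$ and the seeds used for drawing. The probability that the draw lies in a set is the expected posterior mass of that set.

### 5.2 The Marginal Density

**Theorem 1** (Slow Convergence at a Fixed Mixture). *Let $D\ge1$, let $\hat q_T$ be randomized density estimators, and let $0<a_T\to0$. In each case below there are a countable Gaussian mixture $p_0$ with $\int|x|^2p_0\le5D$ and sample sizes $T_1<T_2<\cdots$ such that, for i.i.d. data from $p_0$,*

$$\sum_j\Pr\big(h(p_0,\hat q_{T_j})<b_{T_j}\big)<\infty.\tag{3}$$

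1. *The component means and covariances are bounded, and $b_T=a_T$.*
2. *Every component covariance is $I$, and $b_T=a_T\,T^{-1/(D+2)}$.*

These DGPs are in the CS class and do not depend on $T$. Take $a_T=1/\log(T+1)$. In either case, $b_T$ is of larger order than both CS rates.

By Tonelli's theorem, the sum in (3) is almost surely finite after conditioning on the binning operators. So for almost every binning and every $C$, the posterior mass of (1) tends to *one* in probability along $T_j$. This refutes CS Theorem 8.

### 5.3 The Transition Density

For conditional densities of $x_t$ given $y=(x_1,\dots,x_{t-1})$, define

$$d_t(p,q):=\operatorname*{ess\,sup}_y\,h\big(p(\cdot\mid y),q(\cdot\mid y)\big),$$

where the essential supremum refers to Lebesgue measure. The supremum in (2) is at least $d_t$, since it allows the two histories to coincide. This remains true if the information sets contain further variables, such as hidden states, because $h^2$ is jointly convex.

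**Theorem 2** (Inconsistency in Supremum Hellinger Distance). *Let $e_t$ be i.i.d. $N(0,I_D)$. For $\gamma\in(0,1)$, let $p_\gamma$ be the law of $x_t=e_t+\gamma e_{t-1}$. Let $\hat q_T$ be randomized estimators of the conditional densities. For all but countably many $\gamma$, almost surely under $p_\gamma$,*

$$d_t(p_\gamma,\hat q_T)\ge1/2\qquad\text{for all }2\le t\le T<\infty.$$

*The same holds for the family $x_t=\gamma x_{t-1}+e_t$ with $x_0$ fixed.*

In the moving average, $(x_t,e_t)$ is a Markov chain that reaches its stationary law in two steps from any starting point. It is therefore uniformly ergodic. Its conditional densities are single Gaussians, and it is a Gaussian process in the textbook sense. So CS Theorem 7 fails even under that narrow reading of its hypothesis.

For the finite mixtures of regressions in CS Definition 2, even white noise is a counterexample. Under a Gaussian coefficient prior, and hence under the posterior, every slope matrix is almost surely nonsingular. As $|x_{t-1}|\to\infty$, all component means diverge. Whatever the weights, the Hellinger distance to $N(0,I)$ tends to one.

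### 5.4 Where the Original Argument Fails

CS Theorem 1 controls the binning error only for $\epsilon>\sqrt{\log(T)/K_T}$. Since their number of bins $K_T$ has order $\log T$, this bound does not tend to zero. Later, their equations (195) and (196) bound a covering number by the number of mixture components. It is the logarithm of the covering number that scales with the number of components.

## 6 Bayesian Nonparametrics and Convergence Rates

### 6.1 Problem Setup

**Definition 4** (Model and Prior). Let $v_k$ be i.i.d. $\mathrm{Beta}(1,\alpha)$ and set $\pi_k=v_k\prod_{j<k}(1-v_j)$. Given atoms $\theta_k=(\beta_k,\Sigma_k)$ and labels $z=(z_1,\dots,z_T)$, the data have density

$$f_\theta(X\mid z):=\prod_{t=1}^T\phi(x_t\mid\beta_{z_t}\tilde x_{t-1},\Sigma_{z_t}).$$

- In the *static model*, $\tilde x_{t-1}=1$ and the labels are i.i.d. from $\pi$. The concentration $\alpha$ is either fixed or equal to $1/T$.
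- In the *dynamic model*, $\tilde x_{t-1}=(1,x_{t-1}')'$, and $x_0$ and $\alpha$ are fixed. The labels form a Markov chain with initial law $\pi$ and transition matrix $M$. Given $\pi$, the rows $M_k$ are independent Dirichlet processes with mean $\pi$ and concentration $\pi_k$.

Given $\pi$ and the labels, the posterior mean of $M$ under this prior is the updating rule in CS equation (51).

**Assumption 1** (Atoms). The sequence $(\theta_k)$ is independent of $(\pi,M)$, and its law does not depend on $T$. The atoms are identically distributed, and $\mathbb E(\|\beta_1\|+\|\Sigma_1\|+\|\Sigma_1^{-1}\|)^s<\infty$ for some $s>0$.

We maintain Assumption 1 from now on.

**Definition 5** (Finite-Regime DGP). A finite-regime DGP has the form of the model with $K<\infty$ labels. Its weights, or its initial law and transition matrix, are arbitrary. Its atoms $(\theta^0_1,\dots,\theta^0_K)$ have positive-definite covariances and a neighborhood on which $(\theta_1,\dots,\theta_K)$ has a prior density bounded away from zero.

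Normal inverse-Wishart priors, with or without the Wishart hyperprior of CS, satisfy Assumption 1. They satisfy the density condition for every $K$ and all such atoms. The estimator does not know $K$.

Write $\xi$ for the parameter, $\Pi$ for its prior, and $q_\xi(X)=\sum_zq_\xi(z)f_\theta(X\mid z)$ for the likelihood. Let $\mathbb Q$ be the joint law of $(\xi,z,X)$ under the prior. The marginal likelihood and the density of the posterior relative to the prior are

$$m(X):=\int q_\xi(X)\,d\Pi(\xi),\qquad J(\xi,X):=\frac{q_\xi(X)}{m(X)}.$$

**Definition 6** (Nonexplosive DGP). Let $G_T:=\{\max_{t\le T}|x_t|\le T\}$. A DGP $P_0$ is nonexplosive if $P_0(G_T)\to1$.

Bounded second moments suffice, since they give $P_0(G_T^c)\le C/T$.

**Definition 7** (Cumulative Hellinger Loss). For positive joint densities $p$ and $q$, evaluated along the observed path,

$$S(p,q):=\sum_{t=1}^Th^2\big(p(\cdot\mid x_1,\dots,x_{t-1}),\,q(\cdot\mid x_1,\dots,x_{t-1})\big).$$

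### 6.2 Contraction Rates

Set $\ell_T:=\log T$ when $\alpha$ is fixed and $\ell_T:=1$ when $\alpha=1/T$. The first lemma limits how far the data can move the prior. The second compares the prior with a fixed DGP. The third converts likelihood ratios into loss.

**Lemma 1** (Bounding the Information). *For every $A>0$ there is a $C$ such that, for all large $T$,*

$$\mathbb Q\big(G_T\cap\{\log J>C\ell_T\log T\}\big)\le T^{-A}.$$

**Lemma 2** (Bounding the Marginal Likelihood). *For a finite-regime DGP there is a $c$ such that $p_0(X)\le T^cm(X)$ on $G_T$ for all large $T$.*

**Lemma 3** (Likelihood Ratios Control the Loss). *For positive joint densities $p$ and $q$,*

$$\mathbb E_p\Big[e^{S(p,q)}\sqrt{q(X)/p(X)}\Big]\le1.$$

**Proposition 3** (Bounding the Posterior Loss). *There is a constant $C$ such that*

$$\mathbb E_0\,\Pi\big(S(p_0,q_\xi)>C\ell_T\log T\mid X\big)\to0$$

*in each of the following cases.*

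1. *The DGP is finite-regime and nonexplosive. Here $C$ may depend on the DGP.*
2. *The concentration is fixed, and $p_0=q_{\xi_0}$ is nonexplosive, with $\xi_0$ outside a $\Pi$-null set. Here $C$ depends only on the model and prior.*

The second case covers infinite mixtures. Almost every $\xi_0$ is nonexplosive if, for example, the prior keeps the operator norms of the slope matrices below some $\rho<1$ and $\mathbb E(\|\beta_1\|+\|\Sigma_1\|^{1/2})<\infty$. To see this, let $u_t$ be the period-$t$ intercept plus shock. Under $\mathbb Q$ the $u_t$ are identically distributed and integrable, so $u_t/t\to0$ almost surely by Borel–Cantelli. Hence $\max_{t\le T}|x_t|\le|x_0|+(1-\rho)^{-1}\max_{t\le T}|u_t|=o(T)$.

**Theorem 4** (Corrected Rate for the Transition Density). *In the dynamic model, in either case of Proposition 3, there is a $C$ such that*

$$\mathbb E_0\,\Pi\left(\sqrt{\frac{S(p_0,q_\xi)}{T}}>C\,\frac{\log T}{\sqrt T}\ \middle|\ X\right)\to0.$$

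In the static model, we write $h(p_0,q_\xi)$ for the distance between the densities of one observation.

**Theorem 5** (Corrected Rates for the Marginal Density). *Consider the static model.*

1. *If $\alpha=1/T$ and the DGP is finite-regime, then $\mathbb E_0\,\Pi\big(h(p_0,q_\xi)>C\sqrt{\log(T)/T}\mid X\big)\to0$ for some $C$.*
2. *If $\alpha$ is fixed, the same holds with rate $\log(T)/\sqrt T$ in either case of Proposition 3.*
3. *Let $\alpha$ be fixed and $\mathbb E(|\beta_1|^2+\operatorname{tr}\Sigma_1)<\infty$. Draw the true parameter $\xi_0$ from $\Pi$, and let $\hat\xi_t$ be a posterior draw given $t$ observations. Then, for $T\ge2$,*

$$\sum_{t=0}^{T-1}\mathbb E\,h^2(q_{\xi_0},q_{\hat\xi_t})\le C\log^2T.$$

The last bound has the order of $\sum_{t\le T}\log(t)/t$. It is a cumulative form of the CS marginal rate.

## 7 Conclusion

Random binning does not remove the curse of dimensionality, and both CS contraction theorems are false as stated. Rates whose exponents are free of $D$ do hold for finite-regime DGPs and for DGPs typical of the prior. They follow from counting label paths and applying Markov's inequality.

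Our positive results are weaker than the CS claims. The transition loss is an in-sample average, and the marginal results assume i.i.d. data. Also, Theorem 1 uses infinitely many components. If CS Theorem 8 is restricted to finite mixtures, we neither prove nor refute its exact rate for fixed $\alpha$ or for dependent data.

## Appendix A Counterexamples

### A.1 The Marginal Density

*Proof of Theorem 1.* We choose the mixture at random and then fix a realization.

**Part 1: The mixture.** For $j\ge1$, let $r_j$ be a positive multiple of $4^j$. Put $R_j=1$ in case 1 and $R_j=r_j$ in case 2. Define

$$n_j=4^{-j}r_j^D,\qquad w_j=2^{-j}R_j^{-2},\qquad T_j=n_jR_j^2.$$

Choose the $r_j$ successively, large enough that $T_j$ increases and $a_{T_j}\le4^{-j}$.

Cut the cube $V_j=[R_j,2R_j]^D$ into $r_j^D$ cubic cells of side $s_j=R_j/r_j\le1$. Divide the cells into $n_j$ groups of $4^j$ cells each. Select one cell uniformly from every group, independently over all groups and all $j$. Let $\omega$ denote these selections, and let $c_{j,i}$ be the center of the cell selected from group $(j,i)$. Set

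$$p_\omega=\Big(1-\sum_jw_j\Big)\phi(\cdot\mid0,I)+\sum_j\frac{w_j}{n_j}\sum_{i=1}^{n_j}\phi(\cdot\mid c_{j,i},s_j^2I).$$

This mixture has the form required in each case. Its second moment is at most $D+\sum_j4DR_j^2w_j=5D$. Since $|x|^2\ge DR_j^2$ on $V_j$, Markov's inequality gives $p_\omega(V_j)\le5R_j^{-2}$.

**Part 2: The unseen components.** Fix $j$ and write $\hat q=\hat q_{T_j}$. Generate the $T_j$ observations from component labels and standard normal shocks, both independent of $\omega$. Call group $(j,i)$ unseen if its label is never drawn. Let $U$ be the union of the selected cells of the unseen groups at level $j$.

The expected number of labels at level $j$ is $T_jw_j=2^{-j}n_j$. So with probability at least $1-2^{1-j}$, at least half of the groups are unseen. Each component gives its own cell the mass $\kappa=\int_{[-1/2,1/2]^D}\phi(x\mid0,I)\,dx$. On that event,

$$p_\omega(U)\ge\kappa w_j/2.\tag{4}$$

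Now condition on $W$, the labels, the shocks, and all selections except those of the unseen groups at level $j$. This fixes $\hat q$ and leaves the remaining selections uniform. The conditional mean of $\hat q(U)$ is therefore at most $4^{-j}\hat q(V_j)$. By Markov's inequality, with probability at least $1-(3/4)^j$,

$$\hat q(U)\le3^{-j}\hat q(V_j).\tag{5}$$

**Part 3: The distance.** Let $\eta=\sqrt2\,h(p_\omega,\hat q)$. The triangle inequality in $L^2(B)$ gives $|\sqrt{p_\omega(B)}-\sqrt{\hat q(B)}|\le\eta$ for every measurable $B$. Apply this to $U$ and to $V_j$. When (4) and (5) hold,

$$\sqrt{\kappa/2}\;2^{-j/2}R_j^{-1}\le\eta+\sqrt{\hat q(U)}\le\eta+3^{-j/2}\big(\eta+\sqrt5\,R_j^{-1}\big).$$

Thus $2\eta R_j\ge\sqrt{\kappa/2}\,2^{-j/2}-\sqrt5\,3^{-j/2}$. For all $j$ beyond a threshold depending only on $D$, it follows that

$$h(p_\omega,\hat q)\ge2^{-j}/R_j.$$

In case 1, this is at least $a_{T_j}$. In case 2, $R_j^{D+2}=4^jT_j$, so $R_j\le2^jT_j^{1/(D+2)}$. The distance is then at least $4^{-j}T_j^{-1/(D+2)}\ge b_{T_j}$.

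The exceptional probabilities $2^{1-j}+(3/4)^j$ are summable. Hence the sum in (3), with $p_0=p_\omega$, has finite expectation over $\omega$. It is finite for almost every $\omega$, and we fix one such $\omega$. ∎

### A.2 The Transition Density

*Proof of Theorem 2.* Fix $2\le t\le T$. In both families, the conditional law of $x_t$ is Gaussian. Its covariance does not depend on the history $y$, and its mean is linear in $y$.

We first show that this linear map determines $\gamma$. For the autoregression, this is immediate. For the moving average, let $\rho=\gamma/(1+\gamma^2)$. In each coordinate, the vector $b$ of coefficients on $(x_{t-1},\dots,x_1)$ solves

$$(I+\rho N)b=\rho u.$$

Here $u$ is the first unit vector, and $N$ has ones next to the diagonal and zeros elsewhere. So $b\ne0$ and $b=\rho(u-Nb)$, which shows that $b$ determines $\rho$. Finally, $\rho$ is strictly increasing in $\gamma$ on $(0,1)$.

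If $\gamma\ne\gamma'$, the two conditional means therefore separate without bound along some ray in $y$. Their Hellinger distance is continuous in $y$ and tends to one along that ray. Hence $d_t(p_\gamma,p_{\gamma'})=1$.

By the triangle inequality, the events

$$E_\gamma=\{(X,W):d_t(p_\gamma,\hat q_T)<1/2\}$$

are pairwise disjoint. Only countably many of them can have positive probability under the law of $(X,W)$ with $\gamma=1/2$. The laws of $(X,W)$ for different $\gamma$ have the same null sets, since $X$ always has a positive density. So, with countably many exceptions, $E_\gamma$ is null under $p_\gamma$ as well. Take the union of the exceptions over the countably many pairs $(t,T)$. ∎

## Appendix B Properties of the Prior

From here on, $T$ is large and $C$ denotes constants independent of $T$ that may change from line to line.

Both lemmas use one Lipschitz bound. For $R\ge1$, let

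$$\mathcal K_R:=\{(\beta,\Sigma):\|\beta\|\le R,\ R^{-1}I\preceq\Sigma\preceq RI\},$$

which is convex. With $u=x_t-\beta\tilde x_{t-1}$, the gradients of $\log\phi(x_t\mid\beta\tilde x_{t-1},\Sigma)$ in $\beta$ and $\Sigma$ are $\Sigma^{-1}u\tilde x_{t-1}'$ and $\frac12(\Sigma^{-1}uu'\Sigma^{-1}-\Sigma^{-1})$. On $\mathcal K_R$ and $G_T$, their norms are at most $CR^4T^2$. Hence, if $X\in G_T$ and the atoms of $\theta$ and $\vartheta$ used by $z$ lie in $\mathcal K_R$,

$$\big|\log f_\theta(X\mid z)-\log f_\vartheta(X\mid z)\big|\le CR^4T^3\max_{t\le T}\|\theta_{z_t}-\vartheta_{z_t}\|.\tag{6}$$

### B.1 Bounding the Information

*Proof of Lemma 1.* Let $b$ be a large constant and $L=\lceil b\ell_T\rceil$. In the static model, let $\mathcal Z=\{1,\dots,L\}^T$. In the dynamic model, let $\mathcal Z$ consist of the paths in $\{1,\dots,L\}^T$ with at most $2L$ distinct pairs $(z_{t-1},z_t)$. Define

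$$E:=\{z\in\mathcal Z,\ \theta_1,\dots,\theta_L\in\mathcal K_{T^b}\}.$$

**Part 1: The event $E$ is likely.** By Assumption 1, the condition on the atoms fails with probability at most $CLT^{-bs}$. If $y_1,\dots,y_T$ are i.i.d. draws from $\pi$, then

$$\Pr\Big(\max_ty_t>L\Big)\le T\,\mathbb E\prod_{k\le L}(1-v_k)=T\Big(\frac{\alpha}{1+\alpha}\Big)^L.\tag{7}$$

This handles the static labels.

For the dynamic labels, we use the urn of Blackwell and MacQueen (1973). Consider successive draws from a Dirichlet process with mean $\pi$ and concentration $a$. With the process integrated out, draw $n+1$ is a fresh draw from $\pi$ with probability $a/(a+n)$. Otherwise it repeats one of the first $n$ draws, chosen uniformly.

Given $\pi$, we may therefore generate the labels as follows. Take independent Bernoulli variables $I_{k,n}$ with means $\pi_k/(\pi_k+n)$, for $k\ge1$ and $n\ge0$. Departure number $n+1$ from state $k$ is fresh if $I_{k,n}=1$, and otherwise repeats an earlier departure from $k$. Read $z_1$ and the fresh destinations, in order, from $y_1,\dots,y_T$. Every label is one of the $y_t$, so (7) applies.

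A new pair $(z_{t-1},z_t)$ requires a fresh departure. If all labels are at most $L$, there are at most $L+N$ fresh departures, where $N=\sum_k\sum_{n=1}^TI_{k,n}$. Moreover,

$$\mathbb E[2^N\mid\pi]\le\exp\Big(\sum_k\sum_{n=1}^T\frac{\pi_k}{n}\Big)\le eT,$$

so $\Pr(N>L)\le eT2^{-L}$. In every case, a large enough $b$ gives $\mathbb Q(E^c)\le T^{-A}/2$.

**Part 2: One envelope for all parameters.** In the static model, the *type* of a path is its vector of label counts. In the dynamic model, it is the first label together with the transition counts. The number of types in $\mathcal Z$ is at most $(T+1)^L$ or $L(1+L^2T)^{2L}$, respectively. Both are at most $T^{CL}$.

Let $n(z)$ be the number of paths with the same type as $z$. These paths are equally likely under every $\xi$, so $q_\xi(z)\le1/n(z)$. Also, $\sum_{z\in\mathcal Z}1/n(z)$ is the number of types.

Choose a net $\mathcal N\subset\mathcal K_{T^b}$ whose mesh makes the right side of (6) at most one when $R=T^b$. It needs at most $T^C$ points. Define

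$$g(X):=e\sum_{z\in\mathcal Z}\ \sum_{\vartheta\in\mathcal N^L}\frac{f_\vartheta(X\mid z)}{n(z)}.$$

Each $f_\vartheta(\cdot\mid z)$ is a probability density, so $\int g\le T^{CL}$. If $\theta_1,\dots,\theta_L\in\mathcal K_{T^b}$ and $X\in G_T$, then

$$\sum_{z\in\mathcal Z}q_\xi(z)f_\theta(X\mid z)\le g(X).$$

**Part 3: Markov's inequality.** Since $\int J(\xi,X)\,d\Pi(\xi)=1$ for almost every $X$,

$$\mathbb Q\big(E\cap G_T\cap\{J>e^\lambda\}\big)\le\int g(X)\,\Pi\big(\xi:J(\xi,X)>e^\lambda\big)\,dX\le T^{CL}e^{-\lambda}.$$

This is at most $T^{-A}/2$ when $\lambda$ is a large enough multiple of $\ell_T\log T$. ∎

### B.2 Bounding the Marginal Likelihood

*Proof of Lemma 2.* We find a set of parameters with prior mass at least $T^{-C}$ on which $q_\xi\ge p_0/C$ throughout $G_T$. Integrating over this set proves the lemma.

**Part 1: The atoms.** Require $\|\theta_k-\theta_k^0\|\le T^{-3}$ for $k\le K$. This has prior probability at least $T^{-C}$. By (6) with a fixed $R$, it implies $f_\theta(X\mid z)\ge f_{\theta^0}(X\mid z)/C$ for $X\in G_T$ and $z\in\{1,\dots,K\}^T$.

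**Part 2: The weights.** For a probability vector $w\in\mathbb R^K$, let

$$\Delta(w):=\Big\{u\in\mathbb R^K:\ u_k\ge(1-1/T)w_k\text{ for all }k,\ \sum_ku_k\le1-\frac1{2T}\Big\}.$$

This simplex has volume $(2T)^{-K}/K!$. Write $\tau_k=1-\pi_1-\dots-\pi_k$.

In the static model, require $(\pi_1,\dots,\pi_K)\in\Delta(\pi^0)$, where $\pi^0$ is the true weight vector. Changing variables from the $v_k$, the prior density on this set is

$$\frac{\alpha^K\tau_K^{\alpha-1}}{\tau_1\cdots\tau_{K-1}}\ge\alpha^K(2T)^{-\alpha}.$$

So the requirement has probability at least $T^{-C}$ for either choice of $\alpha$.

In the dynamic model, first require $v_1,\dots,v_K\in[1/3,2/3]$, which has a fixed positive probability. Then $\pi_1,\dots,\pi_K,\tau_K\ge3^{-K}$. Given such a $\pi$, the vectors $(M_{k1},\dots,M_{kK},\sum_{j>K}M_{kj})$ for $k\le K$ are independent and Dirichlet, with all parameters in $[9^{-K},1]$. Their densities are bounded below by a positive constant depending only on $K$. Hence, with probability at least $T^{-C}$, we also have $(M_{k1},\dots,M_{kK})\in\Delta(M_k^0)$ for every $k\le K$, where $M^0$ is the true transition matrix.

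In both models, these requirements give

$$q_\xi(z)\ge3^{-K}(1-1/T)^T\,p_0(z)\qquad\text{for all }z\in\{1,\dots,K\}^T.$$

Multiply by the bound in Part 1 and sum over $z$ to get $q_\xi(X)\ge p_0(X)/C$. The atoms and weights are independent, so all requirements hold together with probability at least $T^{-C}$. ∎

## Appendix C Contraction Rates

### C.1 Bounding the Posterior Loss

*Proof of Lemma 3.* Let $p_t$ and $q_t$ be the conditional densities of $x_t$, and let $h_t=h(p_t,q_t)$. Then

$$\mathbb E_p\Big[e^{h_t^2}\sqrt{q_t(x_t)/p_t(x_t)}\ \Big|\ x_1,\dots,x_{t-1}\Big]=e^{h_t^2}(1-h_t^2)\le1.$$

The variable in the lemma is the product of these factors over $t$. Take conditional expectations successively, starting at $t=T$. ∎

*Proof of Proposition 3.* Let $\mathbb P$ be the law of $(X,\xi)$ when $X\sim p_0$ and $\xi$ is a posterior draw. It has density $p_0J$ with respect to $dX\,d\Pi(\xi)$. Put $J_0=p_0/m$, so that $J/J_0=q_\xi/p_0$, and write $S=S(p_0,q_\xi)$. Lemma 3 gives

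$$\mathbb E_{\mathbb P}\Big[\frac{e^S}{\sqrt{JJ_0}}\Big]=\int\mathbb E_0\Big[e^S\sqrt{q_\xi/p_0}\Big]\,d\Pi(\xi)\le1.$$

By Markov's inequality, for every $\lambda$,

$$\mathbb P(S>\lambda+\log T)\le\frac1T+P_0(G_T^c)+\mathbb P\big(G_T\cap\{J>e^\lambda\}\big)+\mathbb P\big(G_T\cap\{J_0>e^\lambda\}\big).\tag{8}$$

The first two terms tend to zero. Take $\lambda=C\ell_T\log T$ with $C$ large. It remains to bound the last two terms.

In case 1, Lemma 2 gives $J_0\le T^c$ on $G_T$, so the last term is zero once $C\ge c$. As laws of $(X,\xi)$, the measures satisfy $d\mathbb P/d\mathbb Q=J_0$. By Lemma 1 with $A=c+1$, the third term is at most $T^c\,T^{-c-1}$.

In case 2, draw $\xi_0$ from $\Pi$. Then $(X,\xi_0)$ and $(X,\xi)$ both have law $\mathbb Q$, and $J_0=J(\xi_0,X)$. By Lemma 1 with $A=2$, each of the last two terms has prior mean at most $T^{-2}$. Their sums over $T$ are therefore finite for $\Pi$-almost every $\xi_0$. For such $\xi_0$, both terms tend to zero. ∎

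### C.2 The Transition and Marginal Densities

*Proof of Theorem 4.* Apply Proposition 3 with $\ell_T=\log T$, divide by $T$, and take square roots. ∎

*Proof of Theorem 5.* In the static model, $S(p_0,q_\xi)=Th^2(p_0,q_\xi)$. Parts 1 and 2 are Proposition 3 with $\ell_T=1$ and $\ell_T=\log T$, respectively.

For part 3, it suffices to consider large $T$. Apply Lemma 3 to $q_{\xi_0}$ and $m$. Except with probability $1/T$,

$$S(q_{\xi_0},m)\le\tfrac12\log J(\xi_0,X)+\log T.$$

The moment assumption gives $\mathbb Q(G_T^c)\le C/T$. By Lemma 1 with $A=1$, we get $S(q_{\xi_0},m)\le C\log^2T$ except with probability $C/T$. Since $S\le T$ always,

$$\sum_{t=0}^{T-1}\mathbb E\,h^2(q_{\xi_0},m_t)=\mathbb E\,S(q_{\xi_0},m)\le C\log^2T,$$

where $m_t=m(\cdot\mid x_1,\dots,x_t)$. Given the first $t$ observations, $m_t$ is fixed, and $\xi_0$ and $\hat\xi_t$ have the same law. The triangle inequality therefore gives

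$$\mathbb E\,h^2(q_{\xi_0},q_{\hat\xi_t})\le4\,\mathbb E\,h^2(q_{\xi_0},m_t).$$

Summing over $t$ finishes the proof. ∎
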